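# Uncertainty Sets of Prescribed Probability Mass from $O(1/\varepsilon)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to build, from $n$ independent observations of an unknown continuous distribution, an uncertainty set whose probability mass lies in a prescribed interval $[\alpha,\alpha+\varepsilon]$. Alexeenko and Bitar showed that an empirical quantile achieves this with confidence $1-\delta$ from $O(\varepsilon^{-2}\ln(1/\delta))$ observations. Under the same assumption, we construct a randomized set whose failure probability is exactly $(1-\varepsilon)^n$, so that $\varepsilon^{-1}\ln(1/\delta)$ observations suffice. The mass of this set has an explicit distribution-free law with fluctuations of order $1/n$, compared with $1/\sqrt n$ for the beta law of classical tolerance regions and split conformal prediction. No estimator has a better error exponent. We also show that no deterministic estimator, and no estimator limited to a fixed number of convex pieces, improves on the best empirical quantile in the worst case.

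## I. Introduction

Let $\mathbf u$ be a random vector in $\mathbb R^d$ with unknown distribution $P$, and consider the chance constraint
$$\Pr(f(x,\mathbf u)\le 0)\ge\alpha \tag{1}$$
on a decision $x$. If $P(\mathcal U)\ge\alpha$, then (1) is implied by the robust constraint
$$f(x,u)\le 0\quad\forall u\in\mathcal U. \tag{2}$$
Alexeenko and Bitar [1] ask for a data-driven set $\mathcal U$ that meets the mass requirement and exceeds it by at most a tolerance $\varepsilon\in(0,1-\alpha)$.

Their method fixes a continuous *shape function* $\phi$ and returns its sublevel set at the empirical $\alpha_n$-quantile of $\phi(\mathbf u)$, where $\alpha<\alpha_n<\alpha+\varepsilon$. When $\phi(\mathbf u)$ has a continuous distribution, their Theorem 1 gives
$$
\begin{aligned}
\Pr(P(\mathcal U)<\alpha)&\le \exp\Big(-\frac{n(\alpha_n-\alpha)^2}{2(1-\alpha)}\Big),\\
\Pr(P(\mathcal U)>\alpha+\varepsilon)&\le \exp\Big(-\frac{n(\alpha+\varepsilon-\alpha_n)^2}{2(\alpha+\varepsilon)}\Big).
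\end{aligned}\tag{3}
$$

The sharp form of (3) is classical: the mass of this set has a beta distribution. This goes back to Wilks [2], and the same law governs the tolerance regions of Tukey [3] and Fraser [4]. It underlies the training-conditional theory of split conformal prediction [5], [6] and the calibration of uncertainty sets in [7]. Marques F. [8] uses it to tabulate minimal sample sizes for two-sided guarantees, and recent work continues to take it as the reference law [9]. To our knowledge, it gives the best available guarantee for our problem. For fixed $\alpha$, it requires a sample size of order $\varepsilon^{-2}\ln(1/\delta)$.

### A. Contribution and Related Work

We obtain a better law by changing the way the set is calibrated.

1. **A linear rate.** Under the hypothesis of [1], we construct a set whose two error probabilities are explicit, with exponents that are linear in the margins instead of quadratic (Theorem 1). At the best choice of $\alpha_n$, they sum to $(1-\varepsilon)^n$. This is strictly smaller than the failure probability of every empirical quantile, for all $n\ge2$, $\alpha$ and $\varepsilon$.
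2. **Bounded sets.** The construction can be confined to the region between two sublevel sets, again with an exact law (Theorem 2). This gives finite unions of compact convex sets with the same error exponent.
3. **Optimality.** Every estimator has worst-case failure probability at least $\min\{\alpha,1-\alpha-\varepsilon\}(1-\varepsilon)^{n-1}$ (Theorem 3).
4. **Necessary features.** The best empirical quantile is exactly minimax among deterministic estimators, and among estimators with a bounded number of convex pieces (Theorem 4).

A remark in [1] suggests that sharper binomial estimates would improve their sample size to $O(1/\varepsilon)$. For fixed $\alpha$, Theorem 4 shows that their estimator cannot attain this rate, and Theorem 1 shows that another estimator does.

The improvement concerns the accuracy of the mass, which is the subject of (3). We do not claim a smaller volume or a lower robust cost. Our fastest sets have many pieces and extend into the tails of $P$. Theorem 4 and Proposition 1 show that both features are unavoidable at this rate.

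Several ingredients have precedents. Replacing a fractional inclusion rule by an actual set is the purification idea of Dvoretzky, Wald and Wolfowitz [10]. That a random union of cells has nearly constant mass when collisions are rare is the principle of the leftover hash lemma [11]. The law in Theorem 1 is known in other contexts as the two-sided power distribution [12]. Reductions to order-invariant procedures, which we use for Theorem 4, appear in [13] and [14], and the special role of order statistics among tolerance limits was identified by Robbins [15]. The new step is a rule for stopping and cutting a partition that makes the law of the mass exactly independent of $P$.

### B. Organization

Section II describes the estimators, and Section III derives their finite-sample laws. Section IV proves the lower bounds. Section V compares sample sizes, and Section VI concludes.

### C. Notation

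The training sample $\mathbf u_1,\dots,\mathbf u_n$ is i.i.d. with distribution $P$. We write $\zeta_i=\phi(\mathbf u_i)$ for the scores and $\zeta_{(1)}\le\dots\le\zeta_{(n)}$ for their order statistics, with $\zeta_{(0)}=-\infty$ and $\zeta_{(n+1)}=\infty$. Sublevel sets are denoted by $\mathcal U_\phi(r)=\{u:\phi(u)\le r\}$. The order statistics of $n$ independent uniform variables on $[0,1]$ are $V_{(1)}\le\dots\le V_{(n)}$, with $V_{(0)}=0$ and $V_{(n+1)}=1$.

The quantity $P(\mathcal U)$ is always the mass of the *realized* set. The symbol $\Pr$ refers to the sample together with any internal randomness of the estimator. Throughout, $0<\alpha<\alpha+\varepsilon<1$, and an estimator *fails* if $P(\mathcal U)\notin[\alpha,\alpha+\varepsilon]$.

## II. Uncertainty Set Estimation

We first define a random subset of the real line, and then use it to form sets in $\mathbb R^d$.

### A. Estimation via Sieves

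Fix a sequence of distinct *cut points* $t_1,t_2,\dots$ that is dense in an interval known to contain the data. An enumeration of the rationals always works. The first $j$ cut points divide $\mathbb R$ into $j+1$ intervals, or *cells*, with each cut point assigned to the cell on its left. Call this partition $\mathcal C_j$.

**Definition 1 (Sieve).** Let $z_1,\dots,z_n$ be distinct numbers, and let $a\in(0,1)$. Let $J$ be the least $j\ge0$ such that no cell of $\mathcal C_j$ contains two of the $z_i$. The *$a$-sieve* of $z_1,\dots,z_n$ is the set $S$ formed from the cells $C\in\mathcal C_J$ as follows.

- If $C$ contains a point $z_i$, include $C\cap(-\infty,z_i]$.
- If $C$ contains no point, include all of $C$ with probability $a$ and none of it otherwise, independently across cells.

Our basic estimator is
$$\mathcal U^a:=\{u:\phi(u)\in S\},\qquad S\text{ the $a$-sieve of }\zeta_1,\dots,\zeta_n. \tag{4}$$
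Like the estimator of [1], it uses the sample only through the scores.

### B. Sets Compatible with Robust Optimization

The set (4) may be unbounded, and its pieces need not be convex. To address this, choose integers $k\ge 0$ and $k+2\le l\le n+1$, and a continuous *slicing function* $s:\mathbb R^d\to\mathbb R$. Let $S$ be the $a$-sieve of the $l-k-1$ values $s(\mathbf u_i)$ for which $\zeta_{(k)}<\zeta_i<\zeta_{(l)}$. Define
$$\mathcal U^a_{k,l}:=\mathcal U_\phi(\zeta_{(k)})\cup\big(\mathcal U_\phi(\zeta_{(l)})\cap s^{-1}(S)\big). \tag{5}$$
The choice $k=0$, $l=n+1$, $s=\phi$ gives (4).

Suppose that $\phi(u)=\min_{i\le m}\|u-\bar u_i\|$, as proposed in [1], and that $s$ is linear. Then $\mathcal U^a_{0,n}$ is a union of at most $m(J+1)$ sets, each the intersection of a ball and a slab. When $s(\mathbf u)$ has a continuous distribution, closing the slabs does not change the mass. Constraint (2) then splits into finitely many robust constraints over compact convex sets.

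### C. Comparison to Quantile Estimators

The estimator of [1] has exactly $m$ pieces, whereas ours has a random number. This number has a simple bound for regular distributions. Suppose that $s(\mathbf u)$ takes values in $[0,1]$ with density $g\in L^2$, and list the dyadic rationals level by level as cut points.

By the Cauchy–Schwarz inequality, two given observations share a dyadic cell of length $2^{-j}$ with probability at most $2^{-j}\|g\|_2^2$. Taking $2^j\le M<2^{j+1}$ and summing over pairs gives
$$\Pr(J\ge M)\le n^2\|g\|_2^2/M .$$
Thus $J$ is typically $O(n^2)$ in any dimension. The guarantees below do not need this regularity.

## III. Finite-Sample Statistical Guarantees

As in [1], the shape function is treated as fixed. If it is learned from an independent sample, all statements hold conditionally on that sample. We make the same assumption as [1].

**Assumption 1.** The distribution function $F$ of $\phi(\mathbf u)$ is continuous.

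**Theorem 1.** *For every $n\ge1$ and $a\in(0,1)$,*
$$P(\mathcal U^a)\overset{d}{=}(1-a)V_{(1)}+aV_{(n)}. \tag{6}$$
*In particular, for $a=\alpha_n\in(\alpha,\alpha+\varepsilon)$,*
$$\Pr\big(P(\mathcal U^a)<\alpha\big)=\alpha_n\Big(\frac{\alpha}{\alpha_n}\Big)^{n}\le e^{-n(\alpha_n-\alpha)} \tag{7}$$
*and*
$$\Pr\big(P(\mathcal U^a)>\alpha+\varepsilon\big)=(1-\alpha_n)\Big(\frac{1-\alpha-\varepsilon}{1-\alpha_n}\Big)^{n}\le e^{-n(\alpha+\varepsilon-\alpha_n)}. \tag{8}$$

The right side of (6) involves only the two extreme order statistics, which explains the fluctuations of order $1/n$. Since $\alpha_n-\alpha<1-\alpha$ and $\alpha+\varepsilon-\alpha_n<\alpha+\varepsilon$, each of (7) and (8) is at most the square of its counterpart in (3).

The proof splits the moment generating function of the mass according to the value of $J$. The resulting series telescopes, and the unknown distribution cancels.

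*Proof.* Let $\mu$ be the law of $\phi(\mathbf u)$, and put $Y=\mu(S)=P(\mathcal U^a)$. The scores are almost surely distinct, so $J<\infty$ almost surely. If $n=1$, then $J=0$ and $Y=F(\zeta_1)$ is uniform, which gives all the claims. Assume that $n\ge2$, and fix $\lambda>0$.

*Step 1: a single cell.* For a cell $C$, put $h_C=e^{\lambda\mu(C)}-1$. An empty cell contributes the factor $1+ah_C$ to the conditional expectation of $e^{\lambda Y}$ given the sample. For an occupied cell, we integrate over the position of its point. Continuity of $F$ gives
$$\int_C e^{\lambda\mu(C\cap(-\infty,z])}\,d\mu(z)=\int_0^{\mu(C)}e^{\lambda y}\,dy=\frac{h_C}{\lambda}. \tag{9}$$

*Step 2: a single value of $J$.* The cut $t_j$ divides a cell $C\in\mathcal C_{j-1}$ into $C'$ and $C''$. Let $\mathcal D_j=\mathcal C_{j-1}\setminus\{C\}$, and define the polynomial
$$H_j(\xi)=h_{C'}h_{C''}\prod_{D\in\mathcal D_j}(1+\xi h_D).$$
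The event $J=j$ occurs exactly when $C'$ and $C''$ each contain one score and the other $n-2$ scores occupy distinct cells of $\mathcal D_j$. There are $n!$ assignments of the scores to a given collection of $n$ cells. Hence, by (9),
$$
\begin{aligned}
\mathbb E\big[e^{\lambda Y};J=j\big]
&=\frac{n!}{\lambda^n}\,h_{C'}h_{C''}\sum_{\substack{A\subseteq\mathcal D_j\\|A|=n-2}}\ \prod_{D\in A}h_D\prod_{D\in\mathcal D_j\setminus A}(1+ah_D)\\
&=\frac{n(n-1)}{\lambda^n}\,H_j^{(n-2)}(a).
\end{aligned}\tag{10}
$$

*Step 3: telescoping.* Let $G_j(\xi)=\prod_{D\in\mathcal C_j}(1+\xi h_D)$. Additivity of $\mu$ gives $h_C=h_{C'}+h_{C''}+h_{C'}h_{C''}$, so
$$(1+\xi h_{C'})(1+\xi h_{C''})-(1+\xi h_C)=\xi(\xi-1)h_{C'}h_{C''}.$$
Therefore $G_j-G_{j-1}=\xi(\xi-1)H_j$, and
$$\sum_{j=1}^N H_j(\xi)=\frac{G_N(\xi)-1-\xi(e^\lambda-1)}{\xi(\xi-1)}. \tag{11}$$

The numbers $F(t_j)$ are dense in $[0,1]$, so $\max_{D\in\mathcal C_N}\mu(D)\to0$. Since $h_D=\lambda\mu(D)+O(\mu(D)^2)$ and the cell masses sum to one, $G_N(\xi)\to e^{\lambda\xi}$ locally uniformly on $\mathbb C$. On a small complex disk about $a$, the sums (11) thus converge uniformly to
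$$H(\xi)=\frac{e^{\lambda\xi}-1-\xi(e^\lambda-1)}{\xi(\xi-1)}=\lambda^2\iint_{0<v<w<1}e^{\lambda((1-\xi)v+\xi w)}\,dv\,dw .$$
The second equality follows by direct integration. By Cauchy's formula, the derivatives at $a$ converge as well. Summing (10) over $j$ gives
$$\mathbb E\,e^{\lambda Y}=\iint_{0<v<w<1}n(n-1)(w-v)^{n-2}\,e^{\lambda((1-a)v+aw)}\,dv\,dw .$$
The function $n(n-1)(w-v)^{n-2}$ is the joint density of $(V_{(1)},V_{(n)})$. Since $\lambda>0$ is arbitrary and $Y$ is bounded, (6) follows.

*Step 4: the tails.* Put $r=w-v$. For $0\le y\le a$, the condition $(1-a)v+aw<y$ reads $v<y-ar$, and it implies $v+r<1$. Hence
$$\Pr(Y<y)=\int_0^{y/a}n(n-1)r^{n-2}(y-ar)\,dr=\frac{y^n}{a^{n-1}}. \tag{12}$$
Reflecting the uniform variables about $1/2$ gives, for $a\le y\le1$,
$$\Pr(Y>y)=\frac{(1-y)^n}{(1-a)^{n-1}}. \tag{13}$$
These yield the equalities in (7) and (8). The inequalities follow from $\ln(p/q)\ge p-q$ for $0<q\le p\le1$. ∎

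The value $a^*:=\alpha/(1-\varepsilon)$ lies in $(\alpha,\alpha+\varepsilon)$ and makes both ratios in (7) and (8) equal to $1-\varepsilon$. Adding the two probabilities gives the following.

**Corollary 1.** *The set $\mathcal U^{a^*}$ fails with probability exactly $(1-\varepsilon)^n$. In particular, for $\delta\in(0,1)$,*
$$n\ge\frac1\varepsilon\ln\frac1\delta\quad\Longrightarrow\quad\Pr\big(\alpha\le P(\mathcal U^{a^*})\le\alpha+\varepsilon\big)\ge1-\delta .$$

This sample size does not depend on $P$, $\phi$, $\alpha$ or the dimension. We now turn to the sets (5).

**Theorem 2.** *Suppose that $s(\mathbf u)$ also has a continuous distribution. Then*
$$P(\mathcal U^a_{k,l})\overset d=(1-a)V_{(k+1)}+aV_{(l-1)}. \tag{14}$$

For $l=k+2$, this is the beta law of the quantile estimator of rank $k+1$. If $k+1<j<l-1$ and $a=(j-k-1)/(l-k-2)$, the right side of (14) equals $\mathbb E[V_{(j)}\mid V_{(k+1)},V_{(l-1)}]$. Sieving even a thin shell around the boundary of the rank-$j$ sublevel set therefore preserves the mean of its mass and strictly lowers the variance.

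*Proof.* Condition on $\zeta_{(k)}$, on $\zeta_{(l)}$, and on the set of indices whose scores lie strictly between them. The corresponding $l-k-1$ observations are i.i.d. from $P$ conditioned on the shell $\{\zeta_{(k)}<\phi<\zeta_{(l)}\}$. This shell has positive mass almost surely, and $s$ has a continuous law under the conditional distribution. Applying Theorem 1 to that distribution, with $s$ in place of $\phi$, gives
$$P(\mathcal U^a_{k,l})\overset d=V_{(k)}+(V_{(l)}-V_{(k)})\,Y, \tag{15}$$
where $Y$ is independent of $(V_{(k)},V_{(l)})$ and has the law (6) for $l-k-1$ observations. Given $(V_{(k)},V_{(l)})$, the uniform observations between them are i.i.d. uniform on that interval. The right side of (14) therefore also has the representation (15). ∎

**Corollary 2.** *Under the hypothesis of Theorem 2, for $n\ge2$, the set $\mathcal U^{a^*}_{0,n}$ fails with probability exactly*
$$(1-\varepsilon)^n+a^*n\varepsilon(1-\varepsilon)^{n-1}.$$
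*This is at most $\delta$ if $n\ge1+(2/\varepsilon)\ln(2/\delta)$.*

*Proof.* By (15), the mass has the law of $WY$, where $W$ has density $nw^{n-1}$ on $[0,1]$, and $Y$ is independent of $W$ and satisfies (12) and (13) with $n-1$ in place of $n$. For $y\ge a$,
$$\Pr(WY>y)=\int_y^1\frac{n(w-y)^{n-1}}{(1-a)^{n-2}}\,dw=(1-a)^2\Big(\frac{1-y}{1-a}\Big)^n .$$
For $y\le a$, splitting at $w=y/a$ gives
$$
\begin{aligned}
\Pr(WY<y)&=\Big(\frac ya\Big)^n-\int_y^{y/a}\frac{n(w-y)^{n-1}}{(1-a)^{n-2}}\,dw+\int_{y/a}^1\frac{ny^{n-1}}{a^{n-2}}\,dw\\
&=\big(1-(1-a)^2\big)\Big(\frac ya\Big)^n+na\Big(\frac ya\Big)^{n-1}\Big(1-\frac ya\Big).
\end{aligned}
$$
Set $a=a^*$, take $y=\alpha+\varepsilon$ in the first formula and $y=\alpha$ in the second, and add. With $\tau=(n-1)\varepsilon$, the sum is at most $(1+\tau)e^{-\tau}\le2e^{-\tau/2}$. ∎

## IV. Lower Bounds

In this section, an *estimator* is any rule for which $\mathbf 1\{u\in\mathcal U\}$ is a jointly measurable function of $u$, the $n$ observations, and an independent random seed. Here $n$ counts all observations from $P$, including any used to learn a shape function.

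### A. Optimality of the Exponent

**Theorem 3.** *For every estimator, the supremum of the failure probability over distributions with a Lebesgue density is at least*
$$\min\{\alpha,1-\alpha-\varepsilon\}\,(1-\varepsilon)^{n-1}.$$

Corollary 1 applies to all such distributions with $\phi(u)=\|u\|$. It is therefore optimal up to a factor independent of $n$. As $\delta\to0$, the minimal sample size is asymptotic to $\ln(1/\delta)/\ln(1/(1-\varepsilon))$. The set in Corollary 2 attains the same leading term.

*Proof.* Fix $w\in(\varepsilon,1)$. Let $Q$ be uniform on $[0,1]^d$, and let $Q_{v,\sigma}$ be uniform on the cube of side $\sigma$ centered at $v$. Draw $v\sim Q$ and set
$$P=(1-w)Q+wQ_{v,\sigma}.$$
With probability $(1-w)^n$, every observation comes from the first component. Condition on this event. Then $\mathcal U$ is independent of $v$, and its law does not depend on $\sigma$. Write $q=Q(\mathcal U)$. By the Lebesgue density theorem, almost surely,
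$$P(\mathcal U)\to(1-w)q+w\mathbf 1\{v\in\mathcal U\}\qquad(\sigma\to0).$$

Given $\mathcal U$, this limit takes its larger value with probability $q$. Its two values differ by $w>\varepsilon$, so at most one lies in $[\alpha,\alpha+\varepsilon]$. If the smaller one does, then $q\ge\alpha/(1-w)$. If the larger one does, then $1-q\ge(1-\alpha-\varepsilon)/(1-w)$. In every case, the limit falls outside the interval with probability at least $\min\{\alpha,1-\alpha-\varepsilon\}/(1-\varepsilon)$.

The complement of the interval is open. By Fatou's lemma, the worst-case failure probability is therefore at least $(1-w)^n$ times this quantity. Let $w\downarrow\varepsilon$. ∎

### B. The Role of Randomization and of the Number of Pieces

Write $\mathrm{bin}_i(p)=\binom ni p^i(1-p)^{n-i}$. For $0\le k\le n+1$,
$$
\begin{aligned}
\Pr\big(V_{(k)}\notin[\alpha,\alpha+\varepsilon]\big)&=\sum_{i\ge k}\mathrm{bin}_i(\alpha)+\sum_{i<k}\mathrm{bin}_i(\alpha+\varepsilon)\\
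&\ge\sum_{i=0}^n\min\{\mathrm{bin}_i(\alpha),\mathrm{bin}_i(\alpha+\varepsilon)\}=:e_n .
\end{aligned}\tag{16}
$$
The likelihood ratio is monotone in $i$, so equality holds for some $1\le k\le n$. Thus $e_n$ is the failure probability of the best empirical quantile. It satisfies
$$e_n>(1-\varepsilon)^n\quad(n\ge2),\qquad e_n\ge\frac12\exp\Big(-\frac{n\varepsilon^2}{\alpha(1-\alpha)}\Big). \tag{17}$$
For the first inequality, the $i$th minimum in (16) is at least $\binom ni\alpha^i(1-\alpha-\varepsilon)^{n-i}$, strictly so when $0<i<n$. The second follows from the standard bounds $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ and $\mathrm{KL}\le\chi^2$ [16, Lemmas 2.6 and 2.7], with the latter applied to one Bernoulli trial.

**Theorem 4.** *Fix $n$.*

*(i) Every deterministic estimator has worst-case failure probability at least $e_n$ over distributions with a Lebesgue density.*

*(ii) Let $M<\infty$. Every estimator whose output is always a union of at most $M$ convex sets has worst-case failure probability at least $e_n$ over distributions with continuous marginals.*

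The best empirical quantile of $\phi(u)=\|u\|_\infty$ attains both bounds. By (17), estimators in either class need at least $\alpha(1-\alpha)\varepsilon^{-2}\ln(1/(2\delta))$ observations. In (ii), $M$ may grow arbitrarily fast with $n$.

*Proof.* We take $P$ to be the average of $K$ distributions, called *sites*, and generate the sample by first drawing labels $I_1,\dots,I_n$ uniformly from $\{1,\dots,K\}$. When the labels are distinct, deleting them leaves $n+1$ consecutive gaps $\Gamma_0,\dots,\Gamma_n$. Let $E$ be the event that the labels are distinct and every gap has at least two elements. As $K\to\infty$, we have $\Pr(E)\to1$, and $(|\Gamma_g|/K)_g$ converges in law to the vector of uniform spacings, which is exchangeable.

It suffices to show the following for every $\eta>0$ and every large $K$. There is a choice of sites and, conditionally on $E$, a random set $T\subseteq\{0,\dots,n\}$ independent of the gaps, such that
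$$\Big|P(\mathcal U)-\sum_{g\in T}\frac{|\Gamma_g|}K\Big|\le\frac{n+1}K \tag{18}$$
with conditional probability at least $1-2\eta$. Indeed, for each of the finitely many values of $T$, the sum converges in law to $V_{(|T|)}$, which has no atom at $\alpha$ or $\alpha+\varepsilon$. By (16), the worst-case failure probability is then at least $e_n-2\eta$.

*(i)* Let $\psi(u_1,\dots,u_n,u)$ be the indicator that $u$ belongs to the output for the sample $u_1,\dots,u_n$. Choose points $v_1,v_2,\dots$ such that every $(n+1)$-tuple with distinct indices is a Lebesgue point of $\psi$. An i.i.d. Gaussian sequence has this property almost surely.

Color each increasing $(n+1)$-tuple of indices by the list of values of $\psi$ at the $(n+1)!$ permutations of the corresponding points. By Ramsey's theorem, we may pass to an infinite subsequence on which the color is constant. For distinct indices, $\psi(v_{i_1},\dots,v_{i_n},v_j)$ then depends only on the relative order of $i_1,\dots,i_n,j$.

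Consequently, the non-labels $j$ with $\psi(v_{I_1},\dots,v_{I_n},v_j)=1$ form a union of gaps. The set $T$ indexing these gaps depends only on the relative order of the labels, so it is independent of the gaps given $E$.

Take the sites $Q_{v_j,\sigma}$, $j\le K$. Given distinct labels and a non-label $j$, the Lebesgue point property shows that $Q_{v_j,\sigma}(\mathcal U)\to\psi(v_{I_1},\dots,v_{I_n},v_j)$ in mean as $\sigma\to0$. The labeled sites carry total weight $n/K$. Hence (18) holds with the required probability for small $\sigma$.

*(ii)* We place the sites on the diagonal $\{(t,\dots,t)\}$, which we identify with $\mathbb R$. The output meets this line in at most $M$ intervals. Let $Q_j$ be uniform on $[j,j+1)$.

A *configuration* is a list of positive integers
$$b_0<c_0<i_1<b_1<c_1<\dots<i_n<b_n<c_n .$$
Given a configuration, run the estimator on independent draws from $Q_{i_1},\dots,Q_{i_n}$, presented in uniformly random order. For each $g$, record whether $\mathcal U$ has full measure in $[b_g,c_g+1)$, zero measure, or neither. In the last case, call the interval *split*.

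The record takes finitely many values. Divide its possible laws into finitely many classes of total variation diameter at most $\eta$, and color each configuration by its class. Ramsey's theorem gives an infinite set $N_0\subseteq\mathbb N$ and a law $\nu$ such that the record of every configuration in $N_0$ has law within $\eta$ of $\nu$.

For any $L$, the set $N_0$ contains $L$ configurations that share $i_1,\dots,i_n$ and whose intervals $[b_g,c_g+1)$ are all disjoint. A union of $M$ intervals splits at most $2M$ disjoint intervals. Hence
$$L\big(\nu(\text{some interval is split})-\eta\big)\le2M .$$
Letting $L\to\infty$ shows that $\nu$ assigns probability at most $\eta$ to a split.

Take as sites the $Q_j$ indexed by the first $K$ elements of $N_0$. On $E$, let $b_g$ and $c_g$ index the first and last sites of gap $g$. Given the set of labels, the record has law within $\eta$ of $\nu$. It can therefore be coupled to agree, with probability at least $1-\eta$, with a record of law $\nu$ that is independent of the gaps. Let $T$ index the full intervals of this second record. With probability at least $1-2\eta$, the records agree and no interval is split, and then (18) holds. ∎

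### C. The Cost of Excluding a Region

One may also want the set to avoid a region of mass $\beta$, such as the tail where $\phi$ is largest. For $\alpha\ge1/2$ and small $\delta$, the next result and Theorem 3 show that the required sample size has order $(\beta/\varepsilon^2+1/\varepsilon)\ln(1/\delta)$.

**Proposition 1.** *Let $0<\beta\le1-\alpha-\varepsilon$ and $0<\delta\le1/4$.*

*(i) There is a universal constant $c$ with the following property. Under Assumption 1, if $n\ge c(\beta/\varepsilon^2+1/\varepsilon)\ln(1/\delta)$, then for suitable $a$ and $l$, with probability at least $1-\delta$, the set $\mathcal U^a_{0,l}$ with $s=\phi$ has mass in $[\alpha,\alpha+\varepsilon]$ and avoids $\{u:F(\phi(u))>1-\beta\}$.*

*(ii) Suppose that an estimator fails with probability at most $\delta$ for every distribution with a density. Suppose also that, for one such $P$ and one fixed set $B$ with $P(B)=\beta$, we have $P(\mathcal U\cap B)=0$ with probability at least $1/2$. Then $n\ge\alpha^2\beta\,\varepsilon^{-2}\ln(1/(16\delta))$.*

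*Proof.* *(i)* Take $a=\alpha/(1-\beta-\varepsilon/2)$ and $l=1+\lceil n(1-\beta-\varepsilon/4)\rceil$. The set avoids the stated region when $F(\zeta_{(l)})\le1-\beta$, and $F(\zeta_{(l)})$ has the law of $V_{(l)}$. By (14), it suffices to show that
$$V_{(1)}\le\varepsilon/2,\qquad V_{(l-1)}\ge1-\beta-\varepsilon/2,\qquad V_{(l)}\le1-\beta$$
hold together with probability at least $1-\delta/2$.

The first condition fails with probability at most $e^{-n\varepsilon/2}$. Each of the others fails only if a binomial variable with mean at most $n(\beta+\varepsilon)$ deviates from its mean by at least $n\varepsilon/4-2$. For large $c$, this deviation is at least $n\varepsilon/8$. Bernstein's inequality then bounds each probability by $\exp(-c'n\varepsilon^2/(\beta+\varepsilon))$ for a universal $c'>0$, which proves the claim.

*(ii)* Fix $0<\theta<\alpha/(\alpha+\varepsilon)$. Let $P'$ be the distribution for which $dP'/dP$ equals $\theta$ off $B$ and is constant on $B$. Then $\beta':=P'(B)=1-\theta(1-\beta)$, and
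$$\chi^2(P\|P')=\frac{(\beta'-\beta)^2}{\beta'(1-\beta')}\le\frac{(1-\theta)^2}{\theta\beta}.$$
The event $\{P(\mathcal U\cap B)=0,\ P(\mathcal U)\le\alpha+\varepsilon\}$ has probability at least $1/4$ when the sample comes from $P$. On this event $P'(\mathcal U)=\theta P(\mathcal U)<\alpha$, so it has probability at most $\delta$ when the sample comes from $P'$. The Cauchy–Schwarz inequality gives
$$1/16\le\delta\,\big(1+\chi^2(P\|P')\big)^n .$$
As $\theta\uparrow\alpha/(\alpha+\varepsilon)$, the bound on $\chi^2$ tends to $\varepsilon^2/(\alpha(\alpha+\varepsilon)\beta)\le\varepsilon^2/(\alpha^2\beta)$. The claim follows. ∎

## V. Numerical Comparison

The table lists sample sizes for $\alpha=0.9$ and $\delta=0.05$, at the two ends of the tolerance range considered in [1]. The entries are evaluations of formulas, not simulations. The second row uses the normal approximation to the beta law.

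| Method | $\varepsilon=0.05$ | $\varepsilon=0.005$ |
|---|---|---|
| Bound of [1], with optimized $\alpha_n$ | 4,918 | about 474,000 |
| Best empirical quantile | about 430 | about 54,000 |
| Sieve within a sublevel set (Corollary 2) | 92 | 928 |
| Sieve (Corollary 1) | 59 | 598 |

## VI. Conclusion

A set of mass between $\alpha$ and $\alpha+\varepsilon$ can be learned from $\varepsilon^{-1}\ln(1/\delta)$ observations under the sole assumption that the scores have a continuous distribution. The failure probability $(1-\varepsilon)^n$ has the optimal exponent. Any worst-case improvement over the beta law requires both randomization and an unbounded number of convex pieces.

Two questions remain open. The first is the exact minimax prefactor, which Corollary 1 and Theorem 3 place between $\min\{a^*,1-a^*\}$ and $1$. The second is how few pieces suffice for the linear rate when the distribution is known to be smooth.
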